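\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pg}{p_{\mathrm{gf}}}
\newcommand{\Mg}{M_{\mathrm{gf}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}

\title[Uniform Fairness under Group Constraints]
{How Small Can Uniform Fairness Be under Group Constraints?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lottery over the solutions of a combinatorial problem is uniformly fair if it selects all individuals with the same probability.
Hojny, Spieksma, and Wessel showed that for the vertices covered by a matching, the best such probability is either zero or at least~$2/3$.
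They also proposed to admit only solutions that meet quotas and ratio constraints on disjoint groups.
We ask whether the gap above zero survives this restriction.
For $k$ groups with lower quotas and arbitrary ratio constraints, we prove that the probability is either zero or at least $2/(8k+3)$, and that the order $1/k$ is best possible.
Under demographic parity the number of groups no longer matters: the probability is either zero or larger than~$1/5$, and the constant $1/5$ is optimal.
Under lower quotas alone, the constant remains~$2/3$.
For matroids, we show that lower quotas and ratio constraints either make uniform fairness zero or reduce it by a factor of at most $k+1$.
Bounds of optimal order are also obtained for independent sets and for the edges of a matching.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A decision maker who selects a solution by lottery may be asked for two promises.
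Individuals want equal chances before the draw, and groups want adequate representation after it.
Sometimes these promises are incompatible.
But suppose that they are compatible.
Can keeping both force everybody's chance to be tiny?

Consider a kidney exchange program with pairwise exchanges, so that an exchange plan is a matching in the graph of patient-donor pairs.
The \emph{uniform fairness}~$p_U$ is the largest $p$ for which some lottery over the plans gives each patient a transplant with probability exactly~$p$.
Hojny, Spieksma, and Wessel~\cite{HSW} found that $p_U$ has a gap: in every graph, $p_U=0$ or $p_U\ge 2/3$.
Now let three hospitals enter five pairs each, and let the graph consist of five triangles, each having one pair from every hospital.
Then $p_U=2/3$.
Suppose the hospitals insist that every plan gives them the same number of transplants.
The total number of transplants is even and at most ten, so each hospital receives at most two.
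This can be arranged symmetrically, and the best common probability becomes~$2/5$, which lies inside the gap.

Constraints of this kind are part of the model in~\cite{HSW}.
It is shown there that the resulting probability, which we denote by~$\pg$, can be computed in polynomial time for a constant number of groups.
The values that $\pg$ can take are not investigated.
We therefore ask the following questions.
Is a positive $\pg$ bounded from below independently of the graph, the group sizes, and the prescribed ratios?
If so, how does the bound depend on the number of groups and on the type of the constraints?

Our answers are listed below.
We state them here for $k$ groups with lower quotas and ratio constraints.
Upper quotas impose an obvious cap on~$\pg$, which the full statements take into account.
\begin{itemize}
\item For the vertices of a matching, $\pg=0$ or $\pg\ge 2/(8k+3)$, and there are instances with $\pg=6/k$ (Theorem~\ref{thm:vertices}).
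\item If all groups must be covered at the same rate, then $\pg=0$ or $\pg>1/5$ for every~$k$, and $1/5$ is optimal (Theorems~\ref{thm:parity} and~\ref{thm:paritytight}).
\item If there are no ratio constraints, then $\pg=0$ or $\pg\ge2/3$ for every~$k$ (Theorem~\ref{thm:absolute}).
\item For matroids, $\pg=0$ or $\pg\ge p_U/(d+1)$, where $d\le k$ is the dimension spanned by the admissible vectors of group counts. The factor $d+1$ is optimal for every~$d$ (Theorem~\ref{thm:matroid}).
\item For independent sets and for the edges of a matching, we determine the gap up to an absolute constant factor (Theorem~\ref{thm:indep} and Corollary~\ref{cor:edges}).
\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:problems} fix the notation and the problems under study, and Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:framework} develops the argument behind the main bounds: if $\pg$ is positive but small, then several solutions of the lottery can be merged into fewer, larger ones that still satisfy the constraints exactly.
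We apply it to independence systems in Section~\ref{sec:independence} and to the vertices of a matching in Section~\ref{sec:vertices}.
Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation and Terminology}\label{sec:notation}
A \emph{set system} $(A,M)$ consists of a finite nonempty set~$A$ and a family~$M$ of subsets of~$A$, called \emph{solutions}, with $\emptyset\in M$.
We write $\chi^m$ for the incidence vector of a set~$m$ and $\one$ for the all-ones vector.
For a vector~$x$, the sum of the entries indexed by~$S$ is~$x(S)$, and for $x\ge0$ the sum of all entries is~$|x|$.
In a graph, $\delta(U)$ and $E[U]$ are the sets of edges with exactly one and with both endpoints in~$U$, respectively.

The \emph{groups} $G_1,\dots,G_k$ are pairwise disjoint nonempty subsets of~$A$, which need not cover~$A$.
For $I\subseteq[k]=\{1,\dots,k\}$, let $G_I=\bigcup_{i\in I}G_i$.
The \emph{profile} of $x\in\R^A$ is $b(x)=(x(G_1),\dots,x(G_k))$, and $b(m)=b(\chi^m)$.
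As in~\cite{HSW}, an instance may contain any number of constraints of the forms
\[
 \ell_i\le|m\cap G_i|\le u_i
 \qquad\text{and}\qquad
 |m\cap G_i|\le\alpha_{ij}\,|m\cap G_j|,
\]
with $\ell_i,u_i\in\Z_+$ and $\alpha_{ij}\in\R_+$.
These are the \emph{absolute} and the \emph{relative} constraints, respectively.
The solutions that satisfy all constraints are \emph{group-fair}, and they form the family~$\Mg$.

The number $p_U$ is the largest $p$ such that $p\one$ is a convex combination of incidence vectors of solutions.
The number $\pg$ is defined in the same way with $\Mg$ in place of~$M$, and we set $\pg=0$ if no positive $p$ qualifies.
Our bounds involve two parameters,
\[
 \beta=\min\Bigl\{1,\ \min_i\frac{u_i}{|G_i|}\Bigr\}
 \qquad\text{and}\qquad
 d=\dim\operatorname{span}\{b(m):m\in\Mg\}.
\]
We have $d\le k$ and $\pg\le\min\{p_U,\beta\}$.
Without upper quotas, $\beta=1$.

In examples, to \emph{tie} a set $B$ with $|B|\ge2$ means to split it into two groups $\{a\}$ and $B\setminus\{a\}$ and to require $|m\cap(B\setminus\{a\})|=(|B|-1)\,|m\cap\{a\}|$.
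This equation is a pair of relative constraints, and it says that $m$ contains all of~$B$ or none of it.

\subsection{Problems and Applications}\label{sec:problems}
We study the three problems of~\cite{HSW} on a graph $G=(V,E)$.
In \emph{fair matching for vertices}, which models kidney exchange, $A=V$ and the solutions are the vertex sets of matchings.
In \emph{fair matching for edges}, $A=E$ and the solutions are the matchings.
In \emph{fair independent set}, which models interference-free transmission in a wireless network, $A=V$ and the solutions are the independent sets.
The last two are \emph{independence systems}, meaning that subsets of solutions are solutions.
We also treat the independent sets of a matroid, such as the forests of a graph.

The hospitals in our example ask for \emph{demographic parity}.
This means that the groups partition~$A$, and that the only constraints require the rate $|m\cap G_i|/|G_i|$ to be the same for all~$i$.
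Rules that allow the rates to differ by a given factor are relative constraints as well.

\section{Related Work}\label{sec:related}
The closest work is that of Hojny et al.~\cite{HSW}.
We use their model and their description of uniform fairness by fractional partitions.
They derive the bound $2/3$ from a spanning subgraph consisting of disjoint edges and odd cycles.
The matchings obtained in this way need not be group-fair, so the argument does not extend to~$\pg$.
We are not aware of an earlier bound on positive values of~$\pg$ under relative constraints, other than the trivial bound~$1/|A|$.

Lotteries over solutions that obey group constraints have been designed for citizens' assemblies by Flanigan et al.~\cite{Flanigan}, for rankings by Garc\'ia-Soriano and Bonchi~\cite{GSB}, and for assignments of items to platforms by Panda et al.~\cite{Panda}.
Budish et al.~\cite{Budish} identify systems of integer quotas under which every feasible fractional assignment is an average of feasible assignments.
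Relative constraints lack this property, as our opening example shows.
Rounding methods for colored matchings, such as those of Duppala et al.~\cite{Duppala} and Balasubramanian et al.~\cite{Bala}, meet the group requirements approximately, whereas we must meet them exactly.
Castera et al.~\cite{Castera} study how much a fairness requirement between groups reduces the size of a matroid allocation.
Their loss is present already for fractional allocations.
Ours comes from integrality: if $\pg>0$, then the vector $\min\{p_U,\beta\}\one$ satisfies all group constraints.

Our proofs use the polyhedral theorems of Edmonds~\cite{Edmonds65,Edmonds70} and of Edmonds and Johnson~\cite{EJ}, and a theorem on independent transversals by Aharoni et al.~\cite{ABZ}.
We also need a covering property of zonotopes with integral generators (Lemma~\ref{lem:cover}), for which we claim no novelty.
Covering radii of such zonotopes, with generators in general position, are studied by Henze and Malikiosis~\cite{HM} and Alon et al.~\cite{ABD}.
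The proof that we include combines the scaling of Barthe~\cite{Barthe} and Forster~\cite{Forster} with a nearest-point argument in the spirit of Bang~\cite{Bang}.
The case $\omega=0$ of Lemma~\ref{lem:select} is a continuous relative of Olson's zero-sum theorem~\cite{Olson}.

\section{A Generic Framework for Merging Solutions}\label{sec:framework}
A \emph{fractional partition} is a vector $\mu\in\R_+^{\Mg}$ with $\sum_m\mu_m\chi^m=\one$.
Dividing a lottery with common probability $p>0$ by~$p$ gives a fractional partition of weight~$1/p$, and this step can be reversed (compare \cite[Lemma~1]{HSW}).
Hence, if $\pg>0$, then
\begin{equation}\label{eq:partition}
 \frac1{\pg}=\min\{|\mu|:\mu\text{ is a fractional partition}\}.
\end{equation}
We call a minimizer \emph{optimal}.
We call $x\in\R^A$ \emph{decomposable} if it is a convex combination of incidence vectors of solutions $m\in M$ that all have profile $b(m)=b(x)$.
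The next lemma says that an optimal fractional partition has no heavy decomposable part.

\begin{lemma}\label{lem:merge}
Let $\mu$ be an optimal fractional partition and let $0\le\nu\le\beta\mu$.
If $x=\sum_m\nu_m\chi^m$ is decomposable, then $|\nu|\le1$.
\end{lemma}
\begin{proof}
Suppose that $|\nu|>1$.
The profile $b(x)=\sum_m\nu_mb(m)$ satisfies the relative constraints, because they are homogeneous.
Moreover, $x(G_i)\ge|\nu|\,\ell_i\ge\ell_i$, and $x\le\beta\one$ gives $x(G_i)\le u_i$.
So every solution with profile $b(x)$ is group-fair, and $x=\sum_m\pi_m\chi^m$ for a probability distribution $\pi$ on~$\Mg$.
Then $\mu-\nu+\pi$ is a fractional partition of weight $|\mu|-|\nu|+1<|\mu|$, a contradiction.
\end{proof}

\subsection{Relation to Lattice Points in Zonotopes}
A decomposable vector has an integral profile.
We thus need a heavy part of $\mu$ whose profile is a lattice point, and we cannot assume anything about the lengths of the vectors~$b(m)$.
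For a finite family of vectors $(v_j)_{j\in S}$, a \emph{basis} is an inclusion-maximal set of indices whose vectors are linearly independent.

\begin{lemma}\label{lem:cover}
Let $(v_j)_{j\in S}$ be vectors in $\Z^k$ that generate the lattice~$L$, and let $c\in\R^S$ be a convex combination of incidence vectors of bases over~$\R$.
For every $z$ in the real span of~$L$, there is a vector $\varphi$ with $0\le\varphi\le c$ and $z-\sum_j\varphi_jv_j\in L$.
\end{lemma}
\begin{proof}
We may assume that $L\ne\{0\}$, and we work in coordinates on the span of~$L$.
Fix $\varepsilon>0$.
For $\theta\in\R_+^S$, define
\[
 Q(\theta)=\sum_je^{-\theta_j}v_jv_j^\top,
 \qquad
 \Psi(\theta)=\log\det Q(\theta)+\sum_j(c_j+\varepsilon)\theta_j.
\]
By the Cauchy--Binet formula, there is a constant $K$ such that $\log\det Q(\theta)\ge K-\theta(B)$ for all $\theta$ and all bases~$B$.
Averaging over the bases that make up~$c$ gives $\Psi(\theta)\ge K+\varepsilon|\theta|$.
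Therefore $\Psi$ attains its minimum over $\R_+^S$ at some~$\theta$.
Put $Q=Q(\theta)$ and $\langle v,v'\rangle=v^\top Q^{-1}v'$.
All partial derivatives of $\Psi$ at $\theta$ are nonnegative, which means that
\[
 h_j:=e^{-\theta_j}\langle v_j,v_j\rangle\le c_j+\varepsilon
 \qquad\text{for all }j\in S.
\]

Let $z'=z-\frac12\sum_jh_jv_j$, let $v\in L$ be nearest to $z'$ for this inner product, and put $y=z'-v$.
Neither $v+v_j$ nor $v-v_j$ is nearer, so $|\langle v_j,y\rangle|\le\frac12\langle v_j,v_j\rangle$.
Consequently, $\varphi_j=\frac12h_j+e^{-\theta_j}\langle v_j,y\rangle$ lies in $[0,h_j]$.
Since
\[
 \sum_je^{-\theta_j}\langle v_j,y\rangle v_j=QQ^{-1}y=y,
\]
we obtain $z-\sum_j\varphi_jv_j=z'-y=v\in L$.
As $L$ is closed, any limit point of these vectors $\varphi$ for $\varepsilon\to0$ has the required properties.
\end{proof}

The next lemma selects the part that will be merged.
Its parity condition is needed only in Section~\ref{sec:vertices}.

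\begin{lemma}\label{lem:select}
Let $(v_j)_{j\in X}$ be finitely many vectors in $\Z^k$ that span a space of dimension at most~$d$.
Let $\omega\ge0$, and let $w\in\R_+^X$ satisfy $|w|>1+(1+\omega)d$.
Then there is a vector $\nu$ with $0\le\nu\le w$ and $|\nu|>1$ such that $b=\sum_j\nu_jv_j$ is integral and, for every $I\subseteq[k]$, the set $O_I=\{j:v_j(I)\text{ is odd}\}$ satisfies one of the following:
\begin{enumerate}[label=(\roman*)]
\item $\nu(O_I)\ge\omega$;
\item $\nu(O_I)=0$ and $b(I)$ is even.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r$ be the rank function of the vectors over~$\R$, and let $r_2$ be the rank function of their reductions modulo~$2$.
Then $r_2\le r\le d$.
Put $f=r+\omega r_2$, and choose $S\subseteq X$ to maximize $w(S)-f(S)$.
Comparing $S$ with $X$ and with its own subsets gives
\begin{equation}\label{eq:dense}
 w(S)>1+f(S),
 \qquad
 w(S\setminus T)\ge f(S)-f(T)\quad\text{for all }T\subseteq S.
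\end{equation}

Let $P$ and $P_2$ be the convex hulls of the incidence vectors of the bases of $S$ over $\R$ and over~$\F_2$, respectively.
We claim that the restriction of $w$ to $S$ lies in the polyhedron $P+\omega P_2+\R_+^S$.
Take $\theta\in\R_+^S$ and let $S_t=\{j\in S:\theta_j\le t\}$.
The greedy algorithm yields bases $B$ and $B_2$ with $|B\cap S_t|=r(S_t)$ and $|B_2\cap S_t|=r_2(S_t)$ for all~$t$.
By~\eqref{eq:dense},
\[
 \sum_{j\in S}\theta_jw_j
 =\int_0^\infty w(S\setminus S_t)\,dt
 \ge\int_0^\infty\bigl(f(S)-f(S_t)\bigr)\,dt
 =\theta(B)+\omega\theta(B_2).
\]
Only nonnegative linear functionals are bounded from below on the polyhedron.
So no hyperplane separates the restriction of $w$ from it, and the claim follows.

Thus $w\ge c+\omega c'$ on $S$ for some $c\in P$ and $c'\in P_2$.
Apply Lemma~\ref{lem:cover} to $z=\sum_{j\in S}w_jv_j$, and define $\nu=w-\varphi$ on~$S$ and $\nu=0$ elsewhere.
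Then $\nu\ge\omega c'\ge0$ on~$S$, and $|\nu|\ge w(S)-r(S)>1$.
Furthermore, $b$ is an integer combination of the vectors $v_j$ with $j\in S$.
If $O_I$ is disjoint from~$S$, this gives~(ii).
Otherwise, every basis of $S$ over $\F_2$ meets~$O_I$.
Then $c'(O_I\cap S)\ge1$, which gives~(i).
\end{proof}

\section{Independence Systems}\label{sec:independence}
For the independence systems that we consider, every sufficiently small vector with an integral profile is decomposable.
This property alone produces a gap.

\begin{theorem}\label{thm:generic}
Suppose that every $x\in[0,\gamma]^A$ with an integral profile is decomposable.
Then $\pg=0$ or $\pg\ge\min\{\gamma,\beta\}/(d+1)$.
\end{theorem}
\begin{proof}
Let $\pg>0$, let $\mu$ be an optimal fractional partition, and put $w=\min\{\gamma,\beta\}\mu$.
If the bound fails, then $|w|>d+1$ by~\eqref{eq:partition}.
Lemma~\ref{lem:select}, applied to the vectors $(b(m))_{m\in\Mg}$ with $\omega=0$, gives $\nu\le w$ with $|\nu|>1$ such that $x=\sum_m\nu_m\chi^m$ has an integral profile.
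Since $x\le\gamma\one$, it is decomposable.
This contradicts Lemma~\ref{lem:merge}.
\end{proof}

\subsection{Matroids}
For matroids, the resulting bound is best possible.

\begin{theorem}\label{thm:matroid}
If $M$ is the family of independent sets of a matroid, then
\[
 \pg=0\qquad\text{or}\qquad
 \frac{\min\{p_U,\beta\}}{d+1}\le\pg\le\min\{p_U,\beta\}.
\]
For every $d\ge1$, there are graphic matroids with relative constraints only for which $\pg=1/(d+1)$ and $p_U$ is arbitrarily close to~$1$.
\end{theorem}
\begin{proof}
Let $x\in[0,p_U]^A$ have an integral profile.
The matroid polytope contains $p_U\one$, and hence it contains~$x$.
So does the polytope of the partition matroid defined by $|m\cap G_i|\le x(G_i)$ for all~$i$.
By Edmonds~\cite{Edmonds70}, the intersection of two matroid polytopes is the convex hull of the common independent sets.
Thus $x$ is a convex combination of solutions with $b(m)\le b(x)$, and all of them must satisfy $b(m)=b(x)$.
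Theorem~\ref{thm:generic} applies with $\gamma=p_U$.

For the second statement, fix $n\ge2$.
Take a path $a_0a_1a_2$ with edges $e$ and~$f$, and a disjoint cycle $C$ with $2n$ edges.
Add paths $B_2,\dots,B_d$ from $a_0$ to $a_2$, each with $2n$ edges, with $a_1$ as its middle vertex and with all other inner vertices new.
The solutions are the forests.
Deleting a uniformly random edge from $C$ and from each half of each $B_j$ leaves a forest that contains every edge with probability at least $1-1/n$.
Deleting further edges at random equalizes these probabilities, so $p_U\ge1-1/n$.

Now tie each~$B_j$, let $\{e,f\}$ and $C$ be groups, and require $|m\cap C|=n\,|m\cap\{e,f\}|$.
A group-fair forest cannot contain both $e$ and~$f$, since it would contain~$C$.
Also, $B_j$ forms a cycle with~$e$, with~$f$, and with any other~$B_i$.
So a nonempty group-fair forest is one of the paths~$B_j$, or consists of half of the edges of $C$ and one of $e$ and~$f$.
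The profiles span dimension~$d$.
Each such forest contains exactly one of the $d+1$ sets $\{e\},\{f\},B_2,\dots,B_d$, and the edges can be partitioned into $d+1$ such forests.
Hence $\pg=1/(d+1)$.
\end{proof}

\subsection{Group-Fair Independent Set and Matching for Edges}
Given a partition of the vertices of a graph into blocks, an \emph{independent transversal} is an independent set with one vertex in each block.
Aharoni et al.~\cite{ABZ} proved the following (see also~\cite{GHH}).
If all blocks have size~$q$ and the maximum degree is at most~$q/2$, then for all real vertex weights some independent transversal has at least $1/q$ times the total weight.
By separation, there is then a random independent transversal that contains each vertex with probability exactly~$1/q$.

\begin{theorem}\label{thm:indep}
For fair independent set in a graph of maximum degree~$\Delta$,
\[
 \pg=0\qquad\text{or}\qquad
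 \pg\ge\frac1{d+1}\min\Bigl\{\frac1{2\Delta+2},\beta\Bigr\}.
\]
\end{theorem}
\begin{proof}
We verify the hypothesis of Theorem~\ref{thm:generic} for $\gamma=1/(2\Delta+2)$.
The vectors in $[0,\gamma]^V$ with a given integral profile form a rational polytope, so it suffices to decompose a rational~$x$.
Let $q$ be a positive integer with $qx$ integral.
Replace each vertex $v$ by a clique of $qx_v$ copies, and join copies of adjacent vertices.
The maximum degree is at most $q\gamma(\Delta+1)=q/2$.
Split the copies of the vertices of $G_i$ into $x(G_i)$ blocks of size~$q$.
Split the copies of ungrouped vertices into blocks of size~$q$ too, adding isolated dummy vertices if necessary.
An independent transversal contains at most one copy of each vertex, so it defines an independent set of $G$ with profile~$b(x)$.
For the random transversal above, this set contains $v$ with probability~$x_v$.
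\end{proof}

\begin{corollary}\label{cor:edges}
For fair matching for edges, $\pg=0$ or $\pg\ge\min\{p_U/4,\beta\}/(d+1)$.
\end{corollary}
\begin{proof}
If $G$ has maximum degree~$\Delta$, then $p_U\le1/\Delta$, and the line graph of $G$ has maximum degree at most $2\Delta-2$.
Apply Theorem~\ref{thm:indep} to the line graph.
\end{proof}

\begin{example}
Both bounds are tight up to an absolute constant factor.
Let $d\ge2$ and $q\ge1$.
For each pair $\{i,j\}\subseteq[d]$, take a star with $2q$ edges, of which $q$ belong to the group $G_i$ and $q$ to~$G_j$.
For each $i\in[d]$, take one more star, whose $q$ edges form a group~$H_i$.
All stars are disjoint, and we require $|m\cap G_i|=(d-1)\,|m\cap H_i|$.
A group-fair matching that meets $H_i$ contains an edge of $G_i$ in each star $\{i,j\}$, so it meets no other~$H_j$.
Thus $\pg\le1/(dq)$, and choosing $i$ and the edges uniformly at random attains this value.
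The profiles span dimension~$d$, we have $p_U=1/(2q)$, and the line graph has maximum degree $2q-1$.
\end{example}

\section{Group-Fair Matching for Vertices}\label{sec:vertices}
We now return to the problem of the introduction.
Theorem~\ref{thm:generic} does not apply here.
For instance, a triangle that forms one group has no solution with profile~$1$, although $\frac13\one$ is a convex combination of solutions.
We first give conditions that exclude such parity obstacles.
We then treat general constraints, demographic parity, and absolute constraints in turn.

\subsection{General Constraints}
We use the following description of the $b$-matching polytope.

\begin{theorem}[Edmonds~\cite{Edmonds65}; see {\cite[Chapter~31]{Schrijver}}]\label{thm:edmonds}
Let the vertices of a graph have capacities $\kappa_v\in\Z_+$.
The convex hull of the integral edge vectors $y\ge0$ with $y(\delta(v))\le\kappa_v$ for all $v$ is described by these inequalities together with $\kappa(W)-2y(E[W])\ge1$ for all vertex sets $W$ with $\kappa(W)$ odd.
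\end{theorem}

\begin{lemma}\label{lem:decompose}
Consider fair matching for vertices, and let $\gamma\le2/3$.
Let $\nu\in\R_+^M$ be such that $x=\sum_m\nu_m\chi^m$ satisfies $x\le\gamma\one$ and has an integral profile~$b$.
Let $o(I)$ be the total $\nu$-weight of the solutions $m$ with $|m\cap G_I|$ odd.
Suppose that every $I\subseteq[k]$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $o(I)\ge5/3$;
\item $b(I)$ is even and $o(I)\ge2\gamma$;
\item $b(I)$ is even and $o(I)=0$.
\end{enumerate}
Then $x$ is decomposable.
\end{lemma}
\begin{proof}
For each solution~$m$, fix a matching $E_m$ with vertex set~$m$, and let $y=\sum_m\nu_m\chi^{E_m}$.
Then $y(\delta(v))=x_v$ for all $v\in V$.
Form an auxiliary graph with edge set $E'$ by adding, for each~$i$, a vertex $t_i$ adjacent to all of~$G_i$.
(This is a capacitated form of the auxiliary graph used in~\cite{HSW}.)
Put $\kappa_v=1$ for $v\in V$ and $\kappa_{t_i}=|G_i|-b_i$, and extend $y$ by $y_{t_iv}=1-x_v$.
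The degree inequalities hold, with equality at each $t_i$ and at each grouped vertex.

It suffices to verify the odd-set inequalities of Theorem~\ref{thm:edmonds}.
Indeed, $y$ is then a convex combination of integral vectors, which satisfy the same equalities.
The restriction of each of them to $E$ is a matching that covers exactly $b_i$ vertices of~$G_i$ for every~$i$.

Let $W=U\cup\{t_i:i\in I\}$ with $U\subseteq V$ and $\kappa(W)$ odd.
Let $F$ be the symmetric difference of $U$ and~$G_I$.
Since $\kappa(W)=|U|+|G_I|-b(I)$, the number $|F|+b(I)$ is odd.
The quantity $\kappa(W)-2y(E'[W])$ is the unused capacity in $W$ plus the weight of the edges leaving~$W$.
Each $v\in F$ contributes $1-x_v$ to it, as unused capacity if $v$ is ungrouped and through its new edge otherwise.
With $\delta(U)$ taken in~$G$, we must therefore show that
\begin{equation}\label{eq:blossom}
 y(\delta(U))+|F|-x(F)\ge1.
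\end{equation}
For $|F|\ge3$, this follows from $x\le\frac23\one$.
Let $|F|\le2$.
Every solution $m$ satisfies
\begin{equation}\label{eq:cutparity}
 |E_m\cap\delta(U)|\equiv|m\cap U|\equiv|m\cap G_I|+|m\cap F|\pmod2.
\end{equation}
So $E_m$ meets $\delta(U)$ whenever $|m\cap G_I|$ is odd and $m$ avoids~$F$.
This gives $y(\delta(U))\ge o(I)-x(F)$, and the left-hand side of~\eqref{eq:blossom} is at least $o(I)+|F|(1-2\gamma)$.
In case~(a), this is at least $\frac53-\frac23=1$.
In cases~(b) and~(c), $|F|$ is odd, so $F=\{v\}$ for some~$v$.
In case~(b), the same bound is at least $2\gamma+1-2\gamma=1$.
In case~(c), equation~\eqref{eq:cutparity} shows that $E_m$ meets $\delta(U)$ whenever $\nu_m>0$ and $v\in m$.
Hence $y(\delta(U))\ge x_v$, which is~\eqref{eq:blossom}.
\end{proof}

We can now prove the general gap.
For $k=0$, it is the bound $2/3$ of~\cite{HSW}.

\begin{theorem}\label{thm:vertices}
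For fair matching for vertices with arbitrary absolute and relative constraints,
\[
 \pg=0\qquad\text{or}\qquad
 \pg\ge\frac{\min\{2,3\beta\}}{8d+3}\ge\frac{\min\{2,3\beta\}}{8k+3}.
\]
For every positive multiple $d$ of~$4$, there is an instance with $k=2d$ groups and relative constraints only for which $\pg=3/d$.
\end{theorem}
\begin{proof}
Let $\pg>0$, let $\mu$ be an optimal fractional partition, and put $\gamma=\min\{2/3,\beta\}$.
If the bound fails, then $|\gamma\mu|>1+\frac83d$.
Apply Lemma~\ref{lem:select} to the vectors $(b(m))_{m\in\Mg}$ with $w=\gamma\mu$ and $\omega=5/3$.
The resulting $\nu$ has $|\nu|>1$, and $x=\sum_m\nu_m\chi^m\le\gamma\one$ has an integral profile.
Every $I$ satisfies (a) or~(c) of Lemma~\ref{lem:decompose}, so $x$ is decomposable.
This contradicts Lemma~\ref{lem:merge}.

For the second statement, divide $[d]$ into quadruples, and let $N_j$ consist of the three other members of the quadruple of~$j$.
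The graph has one component for every three-element set $J\subseteq[d]$.
It consists of disjoint triangles $T_{J,j}$ for $j\in J$ and a \emph{hub} adjacent to their nine vertices.
Label the vertices of $T_{J,j}$ by the three members of~$N_j$.
For each~$i$, tie the set $V_i$ of all vertices with label~$i$.
The hubs are ungrouped.

Given a group-fair solution, let $\xi_i\in\F_2$ indicate whether it contains~$V_i$, and let $z_j=\xi(N_j)\in\F_2$.
The linear map $\xi\mapsto z$ is its own inverse, because $|N_i\cap N_j|$ is odd only for $i=j$.
The triangle $T_{J,j}$ has an odd number of covered vertices exactly when $z_j=1$, and this happens exactly when the hub of $J$ is matched into it.
Any two indices lie in a common~$J$, so at most one $z_j$ is nonzero.
If $z=0$, the solution is empty.
If $z$ is the $j$th unit vector, the solution is the set $m_j$ consisting of the classes $V_i$ with $i\in N_j$ and the hubs of all $J\ni j$.

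Each $m_j$ is indeed a solution: every $T_{J,j}$ forms a $K_4$ with its hub, and every other triangle has zero or two vertices in~$m_j$.
The profiles of $m_1,\dots,m_d$ are linearly independent, as the vectors $\chi^{N_j}$ are.
Every vertex lies in exactly three of these solutions, so $\pg\ge3/d$.
Every $m_j$ contains only three of the $d$ classes~$V_i$, so equality holds.
\end{proof}

\subsection{Demographic Parity}
Under demographic parity, let $g$ be the greatest common divisor of the group sizes, and put $s_i=|G_i|/g$.
A solution is group-fair exactly when its profile is $\lambda s$ for an integer $\lambda\ge0$, which we call its \emph{level}.
Thus $d\le1$, and Theorem~\ref{thm:vertices} already gives the bound $2/11$ for any number of groups.
We now find the optimal constant.

\begin{theorem}\label{thm:parity}
For fair matching for vertices under demographic parity, $\pg=0$ or $\pg>1/5$.
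\end{theorem}
\begin{proof}
Suppose that an optimal fractional partition $\mu$ has $|\mu|\ge5$.
By optimality $\mu_\emptyset=0$, so all solutions in its support have level at least~$1$.
Let $\tau$ be the total weight of the solutions of odd level.
If $\tau\ge2$, let $S=\Mg$.
Otherwise, let $S$ consist of the solutions of even level.
In both cases $\mu(S)>3$.
Writing $\lambda(m)$ for the level of~$m$, put
\[
 R=\sum_{m\in S}\mu_m\lambda(m)>3,
 \qquad
 \gamma=\frac{2\lfloor R/3\rfloor}{R}.
\]
Since $3\lfloor R/3\rfloor\le R<6\lfloor R/3\rfloor$, we have $1/3<\gamma\le2/3$.

Let $\nu=\gamma\mu$ on~$S$ and $\nu=0$ elsewhere.
Then $|\nu|>1$, and $x=\sum_m\nu_m\chi^m\le\gamma\one$ has the profile $2\lfloor R/3\rfloor s$, whose entries are even.
If $\tau\ge2$ and $s(I)$ is odd, then $o(I)=\gamma\tau\ge2\gamma$.
In all other cases $o(I)=0$.
By Lemma~\ref{lem:decompose}, $x$ is decomposable, contrary to Lemma~\ref{lem:merge}.
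\end{proof}

The proof leaves room for a weight of almost~$2$ on odd levels and almost~$3$ on even levels.
The next construction forces both at once.

\begin{theorem}\label{thm:paritytight}
For every $\varepsilon>0$, there is an instance of fair matching for vertices under demographic parity with $0<\pg<1/5+\varepsilon$.
\end{theorem}
\begin{proof}
Take an integer $n\ge1$ and an odd integer $r\ge9$, and set
\[
 t=2n-1,\quad s_1=nr-3t,\quad s_2=s_1-n,\quad N=(s_1+s_2)r,\quad g=2r-1.
\]
Note that $s_1>s_2>t$.
The graph and its $N+2$ groups are as follows.
\begin{itemize}
\item The group $G_1$ consists of $t$ disjoint triangles and further vertices $a_1,\dots,a_N$. Its size is $3t+N=s_1g$.
\item The group $G_2$ consists of $s_2g$ vertices.
\item For $j\in[N]$, the group $C_j$ consists of a vertex $c_j$ and a clique on $g-1$ other vertices. The vertex $c_j$ is adjacent to~$a_j$, and one clique vertex $h_j$ is adjacent to all of~$G_2$.
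\end{itemize}
There are no other edges.
The greatest common divisor of the group sizes is~$g$.

\emph{The possible levels.}
Consider a group-fair matching of level $\lambda>0$, and let $q\le t$ be its number of edges in the triangles of~$G_1$.
Let $e_j\in\{0,1\}$ indicate whether it contains~$a_jc_j$, and let $f_j\in\{0,1\}$ indicate whether it matches $h_j$ into~$G_2$.
Counting the covered vertices in each group gives
\[
 2q+\sum_je_j=s_1\lambda,\qquad
 \sum_jf_j=s_2\lambda,\qquad
 e_j+f_j\equiv\lambda\pmod2.
\]
If $\lambda$ is even, then $e_j=f_j$ for all~$j$, so $n\lambda=2q<4n$.
Hence $\lambda=2$ and $q=n$.
If $\lambda$ is odd, then $e_j+f_j=1$ for all~$j$, so $2q=(s_1+s_2)(\lambda-r)$.
As $\lambda-r$ is even and $0\le q<s_1+s_2$, we get $\lambda=r$ and $q=0$.

Suppose that a fractional partition has total weight $\sigma$ on level~$2$ and $\tau$ on level~$r$.
The triangles give $2n\sigma=3t$, and the group $C_1$ gives $2\sigma+r\tau=g$.
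Therefore
\begin{equation}\label{eq:sigmatau}
 \sigma=3-\frac3{2n},\qquad\tau=2-\frac{2\sigma+1}{r}>0.
\end{equation}
Since $\sigma+\tau\to5$ as $n,r\to\infty$, it only remains to show that a fractional partition exists.

\emph{A fractional partition.}
We define two random matchings.
The first has level~$2$.
It contains one edge in each of $n$ triangles, has $e_j=f_j=1$ for $2s_2$ indices~$j$, and contains one clique edge in every other~$C_j$.
The second has level~$r$.
It has $f_j=1$ for $s_2r$ indices, has $e_j=1$ for the other $s_1r$ indices, and contains $(r-1)/2$ clique edges in every~$C_j$.
There are enough partners in~$G_2$, because $r\le g$.
The clique edges can always avoid~$h_j$, because $g-2\ge r-1$.
When $f_j=0$, there is at least one clique edge in~$C_j$, and we let the clique edges cover $h_j$ with a probability $\rho$ to be fixed.
All other choices are uniformly random.

Multiply the two distributions by the numbers $\sigma$ and $\tau$ from~\eqref{eq:sigmatau}, and call the total weight covering a vertex its \emph{load}.
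Since $2\sigma+r\tau=g$, the total load of each group equals its size.
Since $2n\sigma=3t$, the triangles have total load~$3t$.
By symmetry, all vertices of $G_1$ and $G_2$ thus have load~$1$, and $c_j$ has the same load as~$a_j$.
The load of $h_j$ is $|G_2|/N<1$ for $\rho=0$ and $\sigma+\tau>1$ for $\rho=1$.
Choose $\rho$ to make it~$1$.
The other $g-2$ vertices of $C_j$ share the remaining load $g-2$ equally.
We have obtained a fractional partition, and so $\pg=1/(\sigma+\tau)$.
\end{proof}

\subsection{Absolute Constraints}
Without relative constraints, the dependence on the number of groups disappears for a different reason.
We use the following consequence of the description of bidirected matching polyhedra.

\begin{theorem}[Edmonds and Johnson~\cite{EJ}; see {\cite[Chapter~36]{Schrijver}}]\label{thm:EJ}
Let $P=\{z:a\le Bz\le a',\ c\le z\le c'\}$, where all data are integral and the absolute values in each column of $B$ sum to at most~$2$.
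The convex hull of the integral points of $P$ is obtained from $P$ by adding inequalities $h^\top z\le\lfloor\eta\rfloor$, where $2\eta\in\Z$ and $h^\top z\le\eta$ is valid for~$P$.
\end{theorem}

\begin{theorem}\label{thm:absolute}
For fair matching for vertices with absolute constraints only, $\pg=0$ or $\frac23\beta\le\pg\le\beta$.
\end{theorem}
\begin{proof}
Let $P$ consist of all $(y,x)\in[0,1]^E\times[0,1]^V$ with $y(\delta(v))-x_v=0$ for all~$v$ and $\ell_i\le x(G_i)\le u_i$ for all~$i$.
Its integral points are the group-fair matchings.
The groups are disjoint, so Theorem~\ref{thm:EJ} describes the convex hull $P'$ of these points.

Suppose that $0<\pg<p$, where $p=\frac23\beta$.
There is a vector $z=(y,\one)$ with $\pg z\in P'$.
We have $\beta z\in P$: increasing the scale preserves the equations and the lower bounds, and the upper bounds hold by the definition of~$\beta$.
By convexity, $pz\in P$.
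Now consider an added inequality with data $h$ and~$\eta$.
If $\lfloor\eta\rfloor\le0$, then
\[
 h^\top(pz)=\frac{p}{\pg}\,h^\top(\pg z)\le\frac{p}{\pg}\lfloor\eta\rfloor\le\lfloor\eta\rfloor.
\]
If $\lfloor\eta\rfloor\ge1$, then
\[
 h^\top(pz)=\tfrac23\,h^\top(\beta z)\le\tfrac23\bigl(\lfloor\eta\rfloor+\tfrac12\bigr)\le\lfloor\eta\rfloor.
\]
Hence $pz\in P'$, which contradicts $\pg<p$.
\end{proof}

A triangle without constraints attains the lower bound.
The bound is also attained for arbitrarily small~$\beta$.
Take three groups of size $2n$ with $u_i=1$, and let the graph be a perfect matching with $n$ edges between each two groups.
A group-fair matching has at most one edge, so $\pg=1/(3n)=\frac23\beta$.

\section{Conclusion}\label{sec:conclusion}
Group constraints can make uniform fairness zero.
When they do not, the loss for matchings and matroids is at most a factor linear in the number of groups, apart from the cap imposed by upper quotas, and this order is attained.
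For the vertices of a matching, the optimal gap is $2/3$ under lower quotas and $1/5$ under demographic parity, for any number of groups.

We have not determined the leading constant in Theorem~\ref{thm:vertices}.
Without upper quotas, the infimum of the positive values of $\pg$ lies asymptotically between $1/(4d)$ and~$3/d$.
Our general bound is also not algorithmic, since its proof starts from an optimal lottery and uses a nearest lattice point.
For constant~$k$, the algorithm of~\cite{HSW} finds a lottery that meets it.
When $k$ is part of the input, it remains open whether a given lottery with positive common probability can be turned efficiently into one with common probability $\Omega(\beta/k)$.

\end{document}
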